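# A Martingale-Free Proof of Hoeffding's Inequality for Markov Chains under Generalized Concentrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the Hoeffding inequality of Chen, Gupta, Sun, and Shroff for Markov chains that converge in an integral probability metric (IPM). One differentiation and the Cauchy–Schwarz inequality replace the martingale decomposition, Hoeffding's lemma, and Azuma's iteration. The resulting bound is also stronger: its variance proxy is linear rather than quadratic in the concentrability constant, and it is sharp for two-state chains. The original statement omits a factor 2 that appears in its proof, and we show that it is false as displayed. We prove it with the factor restored. We also prove the displayed formula unchanged when the series defining the concentrability constant starts at time 0.

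## 1. Introduction

Let $S$ be a sum of independent random variables that lie in intervals of lengths $s_0,\dots,s_{n-1}$. Hoeffding (1963) proved that
$$
\mathbb P\big(|S-\mathbb ES|>u\big)\le 2\exp\Big(-\frac{2u^2}{\sum_i s_i^2}\Big),\qquad u>0 .
$$

Versions for Markov chains are known under Doeblin's condition (Glynn and Ormoneit, 2002), summable Dobrushin coefficients (Douc et al., 2018, Chapter 23), irreducibility on a finite space (Moulos, 2020), and Wasserstein convergence (Sandrić and Šebek, 2023). Chen et al. (2023) allow convergence in an arbitrary IPM, under a hypothesis they call generalized concentrability.

These proofs share one plan, which is the simplest earlier route we know to the theorem of Chen et al. The sum is rewritten as a martingale plus boundary terms, Hoeffding's lemma is applied conditionally to each increment, and the estimates are iterated as in Azuma (1967). Hoeffding's lemma is itself proved by differentiating a log-moment generating function. *Can that differentiation prove the whole theorem?*

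It can, if the summands enter the exponent one at a time. The derivative is then a covariance between the current summand and the rest of the sum. The tilted measure only reweights the past and present, so the future may be replaced by its conditional mean. That mean is exactly what the concentrability condition bounds.

Section 2 recalls the definitions, and Section 3 states the results. Section 4 compares the argument with earlier ones and credits its ingredients. Section 5 gives an application. The complete proof of the main theorem is Lemma 6 together with Appendix A.1.

### 1.1 Contributions

1. *A Simpler Proof.* The theorem follows from a calculation of about the same length as the usual proof of Hoeffding's lemma alone. No concentration inequality is quoted.

2. *A Sharp Constant.* For a function with span $s$ and stretch $M$, and concentrability constant $\Gamma$, the martingale proof gives $(s+2M\Gamma)^2$ per step. The present proof gives $s(s+4M\Gamma)$, which cannot be lowered.

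3. *A Correction.* The displayed statement of Chen et al. has $(s+M\Gamma)^2$. We give a counterexample and prove both natural repairs.

### 1.2 Notations

Let $(X_i)_{i\ge0}$ be a Markov chain on a measurable space $\mathbb X$, with kernel $P$ and invariant probability measure $\pi$. Its law is $\mathbb P_\mu$ when $X_0\sim\mu$, and $\mathbb P_x$ when $X_0=x$. We write $\nu(f)=\int f\,d\nu$ and $P^kf(x)=\int f(y)P^k(x,dy)$.

For a bounded random variable, $\operatorname{span}(Y)=\operatorname{ess\,sup}Y-\operatorname{ess\,inf}Y$. This is a seminorm. Empty sums are zero, and $\exp(-a/0)=0$ for $a>0$.

## 2. Overview of IPM

A class $\mathbf F$ of measurable functions, called a generator, defines the integral probability metric (Müller, 1997)
$$
\mathrm{IPM}_{\mathbf F}(\nu,\nu')=\sup_{h\in\mathbf F}|\nu(h)-\nu'(h)| .
$$
We call $M\in(0,\infty)$ a **stretch** for $f$ if $f\in M\cdot\mathbf F$. Taking $h=f/M$ gives
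$$
|P^kf(x)-\pi(f)|\le M\,\mathrm{IPM}_{\mathbf F}\big(P^k(x,\cdot),\pi\big). \tag{1}
$$
No other property of the IPM is needed. In particular, one may take $\mathbf F$ to be the maximal generator of its metric and $M$ to be the minimal stretch, as Chen et al. do.

Their **generalized concentrability condition** is
$$
\Gamma:=\sup_{x\in\mathbb X}\ \sum_{k=1}^\infty \mathrm{IPM}_{\mathbf F}\big(P^k(x,\cdot),\pi\big)<\infty . \tag{2}
$$

## 3. Main Results

### 3.1 Hoeffding's Inequality under Generalized Concentrability

For $0\le i\le n-1$, let $f_i:\mathbb X\to[a_i,b_i]$ have stretch $M_i$. Put
$$
s_i=b_i-a_i,\qquad G_i=\Gamma\max\{M_i,\dots,M_{n-1}\},\qquad G_n=0,
$$
$$
S=\sum_{i=0}^{n-1}\big(f_i(X_i)-\pi(f_i)\big).
$$
We consider bounds of the form
$$
\mathbb P_\mu\big(|S|>n\epsilon\big)\le 2\exp\Big(-\frac{2(n\epsilon-s_0-G_1)^2}{V}\Big)
\quad\text{for all }\mu\text{ and all } n\epsilon>s_0+G_1 . \tag{3}
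$$

Let $V_c=\sum_{i=0}^{n-1}(s_i+c\,G_{i+1})^2$. The main theorem of Chen et al. (2023, Section 3.1) displays (3) with $V=V_1$. Their appendix derives it with $V=V_2$, and with the larger shift $s_0+2G_1$. The following theorem keeps the smaller shift and improves on $V_2$.

**Theorem 1 (Time-dependent case).** *Under (2), inequality (3) holds with*
$$
V=V_*:=\sum_{i=1}^{n-1}s_i\,(s_i+4G_{i+1}).
$$
*Since $s(s+4G)\le(s+2G)^2$, it also holds with $V=V_2$.*

**Proof.** See Appendix A.1. ∎

**Theorem 2 (Time-independent case).** *Assume (2). Let $f:\mathbb X\to[a,a+s]$ have stretch $M$, and let $S_n=\sum_{i=1}^n f(X_i)$. For every $\mu$ and every $n\epsilon>s+M\Gamma$,*
$$
\mathbb P_\mu\big(|S_n-n\pi(f)|>n\epsilon\big)\le2\exp\Big(-\frac{2(n\epsilon-s-M\Gamma)^2}{n\,s\,(s+4M\Gamma)}\Big).
$$

**Proof.** Apply Theorem 1 to the chain $(X_{i+1})_{i\ge0}$, whose initial law is $\mu P$. ∎

### 3.2 Sharpness and the Missing Factor

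Fix $\lambda\in(0,1)$, and consider the chain on $\{-1,1\}$ that stays in place with probability $(1+\lambda)/2$. Its unique invariant law $\pi$ is uniform. Take $f(x)=x$ and $\mathbf F=\{h:\|h\|_\infty\le1\}$, or the corresponding maximal generator $\{h:|h(1)-h(-1)|\le2\}$.

Since $P^k(x,\{x\})=(1+\lambda^k)/2$, we have $\mathrm{IPM}_{\mathbf F}(P^k(x,\cdot),\pi)=\lambda^k$. Thus $s=2$, the minimal stretch is $M=1$, and $\Gamma=\lambda/(1-\lambda)$.

**Proposition 3.** *For this chain, suppose that constants $b,v>0$ satisfy*
$$
\mathbb P_\pi(|S_n|>b+u)\le2e^{-2u^2/(nv)}\qquad\text{for all } n\ge1,\ u>0 .
$$
*Then $v\ge4+8\Gamma=s(s+4M\Gamma)$. In particular, (3) can fail with $V=V_1$.*

**Proof.** See Appendix A.2. ∎

Equation (2) starts the series at $k=1$, but several later passages of Chen et al. start it at $k=0$. With that convention their displayed formula is correct, although their estimate of the martingale increments does not give it.

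**Theorem 4.** *Redefine $\Gamma$, and hence the $G_i$, by starting the series in (2) at $k=0$. If this $\Gamma$ is finite, then (3) holds with $V=V_1$.*

**Proof.** See Appendix A.3. ∎

**Remark.** With $\Gamma$ as in (2), we have $s(s+4M\Gamma)\le(s+M\Gamma)^2$ whenever $M\Gamma\ge2s$. Theorem 2 therefore proves the displayed time-independent bound in that range. Proposition 3 gives a counterexample for every ratio $M\Gamma/s\in(0,2)$.

### 3.3 Relation to the Dobrushin Coefficient

The same argument applies to the Dobrushin coefficients $\delta_k=\sup_{x,y,A}|P^k(x,A)-P^k(y,A)|$.

**Corollary 5.** *Suppose $K:=1+2\sum_{k\ge1}\delta_k$ is finite. For all measurable $f_i:\mathbb X\to[a_i,b_i]$, all $\mu$, and all $u>0$,*
$$
\mathbb P_\mu\big(|S-\mathbb E_\mu S|>u\big)\le2\exp\Big(-\frac{2u^2}{K\sum_i s_i^2}\Big).
$$
*If $\delta_1<1$, then $K\le(1+\delta_1)/(1-\delta_1)$.*

**Proof.** See Appendix A.4. ∎

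Chen et al. also state a separate variant for $L^p(\pi)$ generators in their Section 3.2. It is not treated here.

## 4. Comparison to Existing Results

### 4.1 Martingale Proofs

The martingale proof and the present one both start by bounding the conditional mean of the future, and both end with Chernoff's method. Between these two points, the martingale proof has three stages:

1. Construct a Doob or Poisson-equation martingale and locate the conditional ranges of its increments.
2. Prove Hoeffding's lemma and apply it to conditional laws.
3. Remove the increments one by one using the tower property.

Here the three stages are replaced by the derivative (5) and its integral. For one summand, this calculation is the textbook proof of Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2). For $n$ summands, it needs one extra conditioning and a sum over $i$. The martingale proof can be abbreviated by quoting the Azuma–Hoeffding inequality, but stages 2 and 3 are then contained in the citation.

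The change of method also explains the better constant. The martingale proof squares the span of the present plus the expected future. A covariance multiplies such a span by the span of the present alone, so no $\Gamma^2$ term arises.

### 4.2 Weakly Dependent Sequences

The closest earlier idea is due to Rio (2000, Chapter 2). In the manner of Lindeberg, he expands a function of $S$ along the interpolated partial sums and pairs each summand with a conditional mean of later ones. We borrow that idea. Delyon (2009) proves related Hoeffding and Bernstein inequalities with a correction term built from conditional moments.

Rio's sub-Gaussian bound is already linear in the dependence term. However, it uses uniform norms of the centered summands, which can be close to $s_i$ instead of $s_i/2$. It therefore does not give the constant required in (3), even for independent variables.

The step taken here is to expand the *logarithm* of the moment generating function. Products then become covariances under a probability measure, and covariances are controlled by spans through the inequality of Grüss (1935). We do not know of an earlier statement of Lemma 6 in this form.

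### 4.3 Operator Methods

León and Perron (2004) and Fan et al. (2021) obtain the sharp factor $(1+\lambda)/(1-\lambda)$ for stationary chains with an $L^2(\pi)$ spectral gap $1-\lambda$. Kachaiev (2026) gives a short proof of that bound. The two-state chain of Section 3.2 is the standard extremal example in this line of work. These arguments do not yield Theorem 1, which assumes no spectral gap and allows every initial law.

For Wasserstein contractions on bounded spaces, Zanetti (2026) proves matrix inequalities whose variance proxy is linear in the inverse curvature, with larger numerical constants than those below.

## 5. Application

Suppose $\mathbb X$ is a Polish space of diameter $D$, and $P$ contracts the Wasserstein-1 distance by a factor $\alpha<1$. An example is projected stochastic gradient descent with i.i.d. batches, when every update is an $\alpha$-contraction.

For the generator of 1-Lipschitz functions, the $k$-th term in (2) is at most $D\alpha^k$. Hence $\Gamma\le D\alpha/(1-\alpha)$. Given a 1-Lipschitz $f$ and $\eta\in(0,1)$, Theorem 2 with $s=D$ and $M=1$ shows that, with probability at least $1-\eta$,
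$$
\Big|\frac{S_n}{n}-\pi(f)\Big|\le\frac{D}{n(1-\alpha)}+D\sqrt{\frac{1+3\alpha}{1-\alpha}\cdot\frac{\log(2/\eta)}{2n}} .
$$
The sample size sufficient for a given accuracy thus grows like $(1-\alpha)^{-1}$. The bound with $V_2$ gives $(1-\alpha)^{-2}$.

## 6. Conclusion

Hoeffding's inequality under generalized concentrability follows from the proof of Hoeffding's lemma, once the exponential tilt is introduced in time order. The same calculation gives the sharp variance proxy. Two questions remain:

- Does a finer estimate of the covariance in (5) give an equally short Bernstein inequality?
- Can the supremum over $x$ in (2) be replaced by a drift condition within this argument?

## Appendix A. Proofs of Section 3

All the upper bounds come from one lemma.

**Lemma 6.** *Let $Y_0,\dots,Y_{n-1}$ be bounded and adapted to a filtration $(\mathcal F_i)$. Put $S=\sum_iY_i$ and $R_i=\mathbb E[Y_{i+1}+\dots+Y_{n-1}\mid\mathcal F_i]$. If*
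$$
\sum_{i=0}^{n-1}\operatorname{span}(Y_i)\big[\operatorname{span}(Y_i+R_i)+\operatorname{span}(R_i)\big]\le V, \tag{4}
$$
*then $\mathbb P(|S-\mathbb ES|>u)\le2e^{-2u^2/V}$ for all $u>0$.*

**Proof.** Fix $\theta\in\mathbb R$. For an index $i$ and $t\in[0,1]$, set
$$
U=Y_0+\dots+Y_{i-1}+tY_i,\qquad
\langle W\rangle=\frac{\mathbb E[We^{\theta U}]}{\mathbb E[e^{\theta U}]},\qquad
\varphi_i(t)=\log\mathbb Ee^{\theta U}+\theta\langle S-U\rangle .
$$
Then $\varphi_0(0)=\theta\,\mathbb ES$, $\ \varphi_i(1)=\varphi_{i+1}(0)$, and $\varphi_{n-1}(1)=\log\mathbb Ee^{\theta S}$.

Write $\operatorname{Cov}$ for covariance under the probability measure $\langle\cdot\rangle$. All variables are bounded, so we may differentiate under the expectation:
$$
\varphi_i'(t)=\theta\langle Y_i\rangle-\theta\langle Y_i\rangle+\theta^2\operatorname{Cov}(Y_i,S-U)=\theta^2\operatorname{Cov}(Y_i,S-U). \tag{5}
$$
Both $Y_i$ and $e^{\theta U}$ are $\mathcal F_i$-measurable. Hence this covariance is unchanged if $S-U$ is replaced by
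$$
\mathbb E[S-U\mid\mathcal F_i]=(1-t)(Y_i+R_i)+tR_i .
$$
A variable stays within half its span of the midpoint of its range, so its standard deviation under $\langle\cdot\rangle$ is at most half its span. By Cauchy–Schwarz,
$$
\varphi_i'(t)\le\frac{\theta^2}{4}\operatorname{span}(Y_i)\big[(1-t)\operatorname{span}(Y_i+R_i)+t\operatorname{span}(R_i)\big].
$$
Integrating over $t$ and summing over $i$ gives $\log\mathbb Ee^{\theta(S-\mathbb ES)}\le\theta^2V/8$.

By Markov's inequality, each tail of $S-\mathbb ES$ beyond $u$ has probability at most $\inf_{\theta>0}e^{-\theta u+\theta^2V/8}=e^{-2u^2/V}$. ∎

### A.1 Proof of Theorem 1

Since $\mathbb P_\mu=\int\mathbb P_x\,\mu(dx)$, it suffices to work under $\mathbb P_x$. Take $Y_i=f_i(X_i)-\pi(f_i)$ and $\mathcal F_i=\sigma(X_0,\dots,X_i)$. By the Markov property, (1), and (2),
$$
|R_i|=\Big|\sum_{j=i+1}^{n-1}\big(P^{j-i}f_j(X_i)-\pi(f_j)\big)\Big|\le G_{i+1}. \tag{6}
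$$
Hence $\operatorname{span}(R_i)\le2G_{i+1}$ and $\operatorname{span}(Y_i+R_i)\le s_i+2G_{i+1}$. As $Y_0$ is constant, (4) holds with $V=V_*$.

Moreover, $|\mathbb E_xS|=|Y_0+R_0|\le s_0+G_1$. Lemma 6 with $u=n\epsilon-s_0-G_1$ gives (3). ∎

### A.2 Proof of Proposition 3

We use the central limit theorem for a stationary, irreducible, aperiodic finite chain (Meyn and Tweedie, 1993, Theorem 17.0.1). It states that if $\pi(f)=0$ and $\sigma^2:=\pi(f^2)+2\sum_{k\ge1}\pi(fP^kf)>0$, then $S_n/\sqrt n$ converges in law to $N\sim\mathcal N(0,\sigma^2)$.

Here $P^kf=\lambda^kf$, so $\sigma^2=1+2\Gamma$. Taking $u=z\sqrt n$ and letting $n\to\infty$ gives
$$
\mathbb P(|N|>z)\le2e^{-2z^2/v}\qquad\text{for all } z>0 .
$$
As $z\to\infty$, $z^{-2}\log\mathbb P(|N|>z)\to-1/(2\sigma^2)$. Therefore $v\ge4\sigma^2=4+8\Gamma$.

For $\lambda=1/2$ we have $\Gamma=1$, so $v\ge12$. With all $f_i=f$, however, $V_1=9(n-1)+4\le9n$, and $S$ has the same law as $S_n$ under $\mathbb P_\pi$. Thus (3) with $V=V_1$ would allow $b=3$ and $v=9$, a contradiction. ∎

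### A.3 Proof of Theorem 4

Follow Appendix A.1 with the redefined $G_i$. Bound (6) still holds. The series now includes $k=0$, so the same estimate gives $|Y_i+R_i|\le G_i$.

Using $2s_iG_i\le s_i^2+G_i^2$ and $G_n=0$, we bound the left side of (4) by
$$
\sum_{i=1}^{n-1}2s_i(G_i+G_{i+1})
\le\sum_{i=1}^{n-1}\big(s_i^2+G_i^2+2s_iG_{i+1}\big)
=G_1^2+\sum_{i=1}^{n-1}(s_i+G_{i+1})^2\le V_1 .
$$
Lemma 6 finishes the proof as before. ∎

### A.4 Proof of Corollary 5

Writing $f_j=a_j+\int_{a_j}^{b_j}\mathbf 1\{f_j>z\}\,dz$ shows that $|P^kf_j(x)-P^kf_j(y)|\le\delta_ks_j$ for all $x,y$. Under $\mathbb P_\mu$, the formula for $R_i$ in (6) then gives $\operatorname{span}(R_i)\le\sum_{j>i}\delta_{j-i}s_j$. The left side of (4) is therefore at most
$$
\sum_is_i^2+2\sum_{i<j}\delta_{j-i}s_is_j
\le\sum_is_i^2+\sum_{i<j}\delta_{j-i}(s_i^2+s_j^2)\le K\sum_is_i^2,
$$
and Lemma 6 applies.

Finally, the first estimate with $k=1$ shows that $P$ shrinks the oscillation of any bounded function by the factor $\delta_1$. Applying this $k$ times to an indicator gives $\delta_k\le\delta_1^k$, and hence the bound on $K$. ∎
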